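\documentclass[11pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\nn}{\mathbf n}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Signs of minors and extreme least singular values]{Signs of maximal minors force the ill-conditioning\\ of random matrices with bounded-density subgaussian entries}
\author{Claude}
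\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A\in\R^{N\times m}$ have i.i.d.\ centered subgaussian entries with a bounded density, where $N/m\to\gamma>1$. Yang, Wen, and Shmalo showed that the worst square row submatrix of $A$ has least singular value $\binom Nm^{-1}e^{o(m)}$. We ask whether a deformation of $A$ can remove this ill-conditioning, and how many maximal minors must change sign on the way. We prove that, with probability $1-O(m^{-2})$, simultaneously for all matrices $B$, the distance from $A$ to $B$ modulo positive row scalings and orientation-preserving changes of basis equals the fraction of maximal minors on which their signs differ, up to a factor $m^{O(1)}$ and an additive error $m^{O(1)}\binom Nm^{-1}$. Consequently, a matrix with rows of norm at most one that differs from $A$ in $H$ signs has a square row submatrix with least singular value at most $m^{O(1)}(1+H)\binom Nm^{-1}$. For $N=2m-1$, no continuous deformation of the random frame through phase-retrievable frames improves the Balan--Wang base $1/4$.
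\end{abstract}

\maketitle

\section{Introduction}

For $A\in\R^{N\times m}$ and $I\subset[N]$, let $A_I$ consist of the rows indexed by $I$, in increasing order. Put
\[
M_m(A):=\min_{|I|=m}\sigma_{\min}(A_I),\qquad L:=\binom Nm .
\]
When $N/m\to\gamma>1$, one has $L=e^{h(\gamma)m+o(m)}$ with $h(\gamma)=\gamma\log\gamma-(\gamma-1)\log(\gamma-1)$. Shmalo \cite{Shmalo} proved that $M_m(A)=e^{-h(\gamma)m+o(m)}$ with high probability for real Gaussian matrices. Yang, Wen, and Shmalo \cite{YWS} extended this to bounded-density subgaussian entries. H\"aggblom \cite{Haggblom} then found the exact order for Gaussian entries and $N=2m-1$, and Wen, H\"aggblom, and Yang \cite{WHY} treated submatrices with surplus rows.

The hypersurfaces $\{\det B_I=0\}$, which we call walls, divide the space of matrices into regions, and $M_m(A)$ is the distance from $A$ to the nearest wall. The results above say that a random matrix is exponentially close to some wall. They leave open whether one can simply move away from it. How far can $A$ travel before the signs of its minors change, and how many signs must change before $M_m$ improves?

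Two kinds of motion never change a sign. Write $B'\sim B$ if $B'=\Lambda BG$, where $\Lambda$ is positive diagonal and $\det G>0$. Define
\[
\rho(A,B):=\inf_{B'\sim B}\|A-B'\|_F,\qquad
H(A,B):=\#\{I:|I|=m,\ \sgn\det A_I\ne\sgn\det B_I\}.
\]
For a random $A$, each of these quantities controls the other down to the scale $1/L$, up to powers of $m$.

\begin{theorem}[Distance and sign changes]\label{thm:main}
Let $\xi$ be a centered, variance-one, real subgaussian random variable with a bounded Lebesgue density. Let $A\in\R^{N\times m}$ have independent entries distributed as $\xi$, where $N=N_m$ and $N_m/m\to\gamma>1$. There is an absolute constant $C$ such that, with probability $1-O(m^{-2})$,
\begin{equation}\label{eq:main}
m^{-C}\,\frac{H(A,B)}L\le\rho(A,B)\le m^{C}\,\frac{1+H(A,B)}L
\qquad\text{for every }B\in\R^{N\times m}.
\end{equation}
The implicit constant depends on the law of $\xi$ and on the sequence $(N_m)$.
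\end{theorem}

The matrix $B$ may depend on $A$, and it is not assumed to be close to $A$ or well conditioned. The substance of the theorem is the second inequality. It gives the following answer to the questions above, where $R(B)$ denotes the largest Euclidean norm of a row of $B$.

\begin{corollary}[The cost of improving the conditioning]\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability $1-O(m^{-2})$, for an absolute constant $C$.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item For every integer $0\le j\le L$,
\[
m^{-C}\,\frac{1+j}L\le\sup\{\rho(A,B):H(A,B)\le j\}\le m^C\,\frac{1+j}L .
\]
\item For every $B\in\R^{N\times m}$,
\[
M_m(B)\le m^C\,\frac{1+H(A,B)}L\,R(B).
\]
\end{enumerate}
\end{corollary}

Taking $j=0$ shows that the farthest matrix with the signs of $A$, modulo $\sim$, lies at the same exponential distance $e^{-h(\gamma)m+o(m)}$ as the nearest wall. By (b), no matrix with these signs has a better exponent than $A$.

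\paragraph{Comparison with earlier arguments.}
The signs of the maximal minors form the chirotope, or order type, of the rows, and its rigidity has been studied in fixed dimension. Goodman, Pollack, and Sturmfels \cite{GPS} constructed order types all of whose realizations are badly conditioned. B\'ar\'any, P\'or, and Valtr \cite{BPV} showed that orientations determine the $n\times n$ grid, up to a projective map, with error $O(1/n)$. Goaoc and Padrol \cite{GP} showed that a configuration can be pinned down to any accuracy by adding suitably placed points. For random planar points, the number of coordinate bits needed to compute the order type is found in \cite{DDGG}. Here the dimension grows, no points may be added, the accuracy is exponential, and signs may be corrupted adversarially.

Comparisons between Hamming and Euclidean distance are also known for tessellations by independent random hyperplanes \cite{JLBB,PV}. Our $L$ walls are deterministic and curved, and only the $Nm$ coordinates of the base point are random. The argument of \cite{YWS} produces one nearby wall. We need many nearby walls facing every nontrivial direction, and we obtain them in four steps.
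\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item Projecting along $m-k$ rows leaves $\Theta(m)$ random vectors in $\R^k$. For fixed $k$, their signs determine their directions with error $O(m^{3-k})$.
\item Gluing these projections and permuting the rows at random gives rigidity, with errors allowed, at every polynomial scale. The loss is a power of $m$ that does not depend on the scale.
\item Hence the normals of the walls within polynomially small distance have a nondegenerate second moment in the nontrivial directions.
\item Averaging over a single row shows that this second moment barely changes as the distance decreases to $m^C/L$, and that the first moment is negligible. No net of directions is needed.
\end{enumerate}
The use of projection-density bounds, delocalized normals, and a local limit theorem in place of rotational invariance is taken from \cite{YWS}.

\subsection{Phase retrieval and recovery from sampled signs}

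Let $N=2m-1$. The map $x\mapsto|Bx|$ is injective on $\R^m/\{\pm1\}$ exactly when all maximal minors of $B$ are nonzero \cite{BCE}. Such a $B$ is called phase retrievable, and its Balan--Wang stability parameter is $\omega(B)=M_m(B)$; see \cite{BW} and \cite[Section~1.1]{YWS}. Balan and Wang conjectured that $\omega(B)/R(B)$ is exponentially small for every such frame. For random frames the exponential base is $1/4$ \cite{Shmalo,YWS}. We show that this bound holds on the whole connected component of a random frame.

\begin{corollary}[Deformations preserve the base $1/4$]\label{cor:phase}
Let $A$ be as in Theorem~\ref{thm:main}, with $N=2m-1$. With probability $1-O(m^{-2})$, every $B$ joined to $A$ by a path of phase-retrievable matrices satisfies
\[
\omega(B)\le m^C4^{-m}R(B),\qquad \rho(A,B)\le m^C4^{-m}.
\]
On the same event, for every $b>1/4$, every phase-retrievable $B$ with $\omega(B)\ge b^mR(B)$ satisfies $1+H(A,B)\ge m^{-C}(4b)^m$.
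\end{corollary}

Since Theorem~\ref{thm:main} tolerates errors, it also applies when only some signs are observed.

\begin{corollary}[Sampled and noisy signs]\label{cor:sample}
Let $A$ be as in Theorem~\ref{thm:main}, fix $0\le p<1/2$, and let $n=n_m\ge1$. Sample $n$ independent uniform $m$-sets $I$ and record $\sgn\det A_I$, reversing each record independently with probability $p$. With probability $1-O(m^{-2})$, every $\widehat B$ that has the fewest disagreements with the records, among matrices with nonzero maximal minors, satisfies
\[
\rho(A,\widehat B)\le m^C\Bigl(\frac1n+\frac1L\Bigr).
\]
\end{corollary}

\begin{remark}[Scope of the results]
The unit variance is only a normalization. The failure probabilities are summable, so under any coupling the conclusions hold almost surely for all large $m$. We do not optimize $C$, and a compactness argument leaves the required size of $m$ unspecified. Corollary~\ref{cor:phase} concerns frames whose signs are close to those of a random frame; it does not prove the Balan--Wang conjecture.
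\end{remark}

Section~\ref{sec:prelim} collects density estimates and introduces coordinates. Section~\ref{sec:geometry} carries out steps (i) and (ii). Sections~\ref{sec:lower} and~\ref{sec:upper} contain the estimates behind the two sides of \eqref{eq:main}, and Section~\ref{sec:conclusion} completes the proofs.

\section{Preliminaries and local density estimates}\label{sec:prelim}

The assumptions of Theorem~\ref{thm:main} are in force, and $m$ is large. Exponents $C,C_0,C_1,\dots$ are absolute positive integers, and an unnumbered $C$ may change between occurrences. In particular, \emph{these exponents do not depend on the fixed integers $k$ and $q$ used below}. Constants $c>0$, implicit constants, and the required size of $m$ may depend on $\xi$, $(N_m)$, $k$, and $q$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a_i$ for the rows of $A$. The letter $a$ denotes a row with the same law. Null events are ignored.

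We use three published estimates.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item For fixed $d$, the orthogonal projection of $a$ onto any $d$-dimensional subspace has density $O(1)$ \cite[Theorem~1.1]{RV}.
\item A unit normal $u$ to $m-1$ independent copies of $a$ satisfies $\Pp\{\|u\|_\infty>m^{-1/4}\}\le e^{-c\sqrt m}$ \cite[Theorem~1.4]{NV}.
\item $\Pp\{\|A\|>m\}\le e^{-cm}$ \cite[Theorem~4.4.5]{Vershynin}.
\end{enumerate}

For an $m\times m$ matrix $Q$, put $\sigma(Q):=\sigma_{\min}(Q)$. Let $\kappa(Q)$ be the minimum of $\sigma_{m-1}(Y)$ over the matrices $Y$ obtained by deleting one row of $Q$. Thus $\kappa(Q)\le\sigma_{m-1}(Q)$. Suppose that $Q$ is invertible and consists of $Y$ followed by the row $a$. If $u$ is a unit vector in $\ker Y$ and $Y^+$ is the pseudoinverse, multiplication by $Q$ verifies that
\begin{equation}\label{eq:inverse}
Q^{-1}=[\,Y^+\ \ 0\,]+\frac{uw^\T}{s},\qquad
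s:=\langle a,u\rangle,\qquad w:=\bigl(-(Y^+)^\T a,\ 1\bigr).
\end{equation}

\begin{lemma}[Small-ball bounds]\label{lem:small}
If $Q$ has independent entries distributed as $\xi$, then for $t>0$ and $0<\theta\le1$,
\[
\Pp\{\sigma(Q)\le t\}=O(m^{3/2}t),\qquad
\Pp\{\sigma(Q)\le t,\ \kappa(Q)\le\theta,\ \|Q\|\le m\}=O(m^4\theta t).
\]
\end{lemma}

\begin{proof}
The first bound appears in \cite[Section~4]{YWS}. By the negative second-moment identity, $\sigma(Q)\le t$ places some row within $\sqrt m\,t$ of the span of the others, and (F1) applies. The same argument for $Y$, where the spans have codimension two, shows that $\beta:=\|Y^+\|$ satisfies $\Pp\{\beta\ge x\}=O(m^2x^{-2})$. Therefore $\Ee[\beta\1_{\{\beta\ge1/\theta\}}]=O(m^2\theta)$.

If $\beta\ge1$ and $|a|\le m$, then \eqref{eq:inverse} gives $\|Q^{-1}\|\le3m\beta/|s|$. In that case $\sigma(Q)\le t$ forces $|s|\le3m\beta t$, an event of probability $O(m\beta t)$ given $Y$. Integrate over $\{\beta\ge1/\theta\}$ and sum over the $m$ choices of the deleted row.
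\end{proof}

\begin{lemma}[Projection onto a random kernel]\label{lem:kernel}
Fix $k\ge2$. Let the columns of $U\in\R^{m\times k}$ be an orthonormal basis of the common kernel of $m-k$ rows of $A$, and let $a$ be independent of $U$. With probability at least $1-2e^{-c\sqrt m}$, the conditional law of $U^\T a/|U^\T a|$ dominates $c$ times the uniform law on $S^{k-1}$.
\end{lemma}

\begin{proof}
Let $U_j\in\R^k$ be the rows of $U$, let $\eta:=\max_j|U_j|$, and let $v$ be the direction of a longest row. Append $k-1$ independent rows, with images $x_1,\dots,x_{k-1}$ under $U^\T$. The normal to all $m-1$ rows is $U\nu$, where $\nu$ is a unit normal to the $x_l$. Moreover,
\[
|\langle v,\nu\rangle|\ge\prod_{l<k}\frac{\dist(x_l,\spn(v,x_1,\dots,x_{l-1}))}{|x_l|}.
\]
By (F1) and $\Ee|x_l|^2=k$, this exceeds $c$ with conditional probability at least $1/2$. Hence (F2) gives $\eta=O(m^{-1/4})$ with the stated probability.

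It remains to show that the density of $U^\T a$ tends uniformly to the standard Gaussian density whenever $\eta\to0$. The characteristic functions converge pointwise by the central limit theorem. Split $[m]$ into three sets, on each of which $\sum U_jU_j^\T\succeq\frac14\mathrm{Id}$. A random splitting works because $\sum_j|U_j|^4\le k\eta^2$. By (F1) and Plancherel's identity, the characteristic functions of the first two partial sums are bounded in $L^2(\R^k)$. Since $|\Ee e^{ix\xi}|\le e^{-c\min(x^2,1)}$, that of the third is at most $e^{-c\min(|y|^2,\eta^{-2})}$ in modulus at $y\in\R^k$. The product therefore converges in $L^1$, and Fourier inversion applies. In particular the density is at least $c$ on the unit ball.
\end{proof}

The next estimate replaces smoothness of the entry density.

\begin{lemma}[Flatness after localization]\label{lem:flat}
Let $|u|=1$, $\|u\|_\infty\le m^{-1/4}$, $0<\delta\le1$, and $\ell>0$. For each cube $\cQ$ of the grid $\delta\mathbb Z^m$, the measure $\Pp\{a\in\cQ,\ \langle a,u\rangle\in\cdot\,\}$ has a continuous density $g_\cQ$, and
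\[
\sum_\cQ\ \sup_{|s|\le\ell}|g_\cQ(s)-g_\cQ(0)|=O\bigl(m\ell\delta^{-2}+\delta^{-1}e^{-c\sqrt m}\bigr).
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $\xi$, and put $\Phi(x):=\sum_J|\int_Jf(y)e^{ixy}\,dy|\le1$, where $J$ runs over the grid intervals. Plancherel's identity, followed by Cauchy--Schwarz with the weight $1+y^2$, gives
\[
\|\Phi\|_2\le\sum_J\bigl(2\pi\|f\|_\infty\Pp\{\xi\in J\}\bigr)^{1/2}=O(\delta^{-1/2}).
\]
For suitable phases $\alpha_J$, we have $\Phi(x)=\sum_J\int_Jf(y)\cos(xy-\alpha_J)\,dy$. If $|x|\ge1/\delta$, the cosine exceeds $1-\varepsilon$ on a proportion $O(\sqrt\varepsilon)$ of each $J$. Since $f$ is bounded and $\Pp\{|\xi|\le2\}\ge3/4$, a small fixed $\varepsilon$ yields $\Phi(x)\le1-c$ for these $x$.

By independence, $\sum_\cQ|\widehat g_\cQ(x)|=\prod_j\Phi(u_jx)$. At least $\sqrt m/2$ coordinates satisfy $|u_j|\ge(2m)^{-1/2}$. Apply Cauchy--Schwarz to two of these factors and the bound $1-c$ to the rest. The integral of the product over $|x|\ge\sqrt{2m}/\delta$ is then $O(\delta^{-1}e^{-c\sqrt m})$. On the remaining interval, use $|e^{isx}-1|\le\ell|x|$ in the inversion formula.
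\end{proof}

Finally we introduce coordinates modulo $\sim$. When they are defined, put
\[
T(B):=B_{[N]\setminus[m]}B_{[m]}^{-1}\in\R^{(N-m)\times m},\qquad
z_{ij}(B):=\frac{T_{ij}T_{11}}{T_{i1}T_{1j}}\quad(i,j\ge2).
\]
The cross-ratios $z_{ij}$ are invariant under $\sim$. Let $\cE$ be the linear space of matrices $E$ with $E_{[m]}=0$ and $E_{[N]\setminus[m]}=\Theta A_{[m]}$, where the first row and first column of $\Theta$ vanish. Call $A$ \emph{regular} if
\[
\|A\|\le m,\qquad\|A_{[m]}^{-1}\|\le m^4,\qquad\min_{i,j}|T_{ij}(A)|\ge m^{-5}.
\]
In that case $|T_{ij}(A)|\le m^5$, and $\rho(A,B)\le\|A\|_F\le m^2$ for every $B$.

\begin{lemma}[Coordinates]\label{lem:coord}
The matrix $A$ is regular with probability $1-O(m^{-2})$. There is $C_0$ such that the following hold for regular $A$.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item If $A$ and $B$ have the same signs on all $I$ with $|I\setminus[m]|\le1$, then $B\sim A+E$ for some $E\in\cE$, and $\|E\|_F\le m^C\|z(B)-z(A)\|_\infty$.
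\item If $\rho(A,B)\le m^{-C_0}$, then the hypothesis of \textup{(a)} holds and $\|z(B)-z(A)\|_\infty\le m^C\rho(A,B)$.
\item For $E\in\cE$, one has $\rho(A,A+E)\ge m^{-C_0}\min(1,\|E\|_F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\|A_{[m]}\|\le m$, the columns of $A_{[m]}^{-1}$ have norm at least $1/m$. By (F1), each event $|T_{ij}|<m^{-5}$ then has conditional probability $O(m^{-4})$. Together with (F3) and Lemma~\ref{lem:small}, this proves the first assertion.

In (a), Cramer's rule shows that corresponding entries of $T(A)$ and $T(B)$ have equal signs. Positive row scalings of $B$ make the first rows and first columns of these matrices equal. A change of basis with positive determinant then gives $B_{[m]}=A_{[m]}$. The norm bound follows from
\begin{equation}\label{eq:z-linear}
z_{ij}(A+E)-z_{ij}(A)=\Theta_{ij}T_{11}/(T_{i1}T_{1j}).
\end{equation}
If $\|A'-A\|_F\le m^{-16}$, then $\det A'_{[m]}$ has the sign of $\det A_{[m]}$ and $\|T(A')-T(A)\|\le m^{10}\|A'-A\|_F$. Applying this to $A'\sim B$ proves (b). Part (c) follows from (b) and \eqref{eq:z-linear} after enlarging $C_0$.
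\end{proof}

\section{Geometry of fixed-rank projections}\label{sec:geometry}

Fix $k\ge4$. Let $X\subset S^{k-1}$ be a finite set of at least $k$ vectors, any $k$ of which are independent. Call $X$ \emph{$(\varepsilon,\tau)$-rich} if the following holds. For all distinct $x_1,x_2\in X$, all unit vectors $v_3,\dots,v_k$ with $\det(x_1,x_2,v_3,\dots,v_k)=0$, and each $\varsigma\in\{\pm1\}$, there are $x_3,\dots,x_k\in X$ with
\[
|x_l-v_l|\le\varepsilon\quad(3\le l\le k),\qquad 0<\varsigma\det(x_1,\dots,x_k)\le\tau .
\]
Taking $v_3=x_1$ shows that such a set is $\varepsilon$-dense in the sphere.

Let $f_0,\dots,f_k\in S^{k-1}$ be the vertices of a regular simplex. Call a set $Z$ of lines through the origin \emph{saturated} if it contains the lines $\R f_i$ and every line that is an intersection of hyperplanes spanned by members of $Z$. We use the classical theorem on M\"obius nets, a consequence of the von Staudt constructions \cite[Chapter~5]{RG}: a saturated set contains every line that is rational in the basis $f_1,\dots,f_k$.

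\begin{proposition}[Rigidity of rich sets]\label{prop:rich}
There is $\varepsilon_k>0$ with the following property. If $X$ is $(\varepsilon_k,\tau)$-rich and $y:X\to\R^k$ preserves the signs of all $k\times k$ determinants, then there are $G\in GL_k(\R)$ and $\lambda_x>0$ such that
\[
|\lambda_xGy(x)-x|\le\tau/\varepsilon_k\qquad(x\in X).
\]
\end{proposition}

The first step of the proof is a qualitative statement close to the results of \cite{GP}, and its convexity argument is a form of the scattering technique used there. The second step gives the linear dependence on $\tau$.

\begin{proof}
Suppose there are counterexamples $(X,y,\tau)$ along a sequence $\varepsilon\to0$. Choose $p_i\in X$ within $\varepsilon$ of $f_i$. Then $p_0$ is a combination of $p_1,\dots,p_k$ with negative coefficients, and Cramer's rule gives the same for their images. After applying a linear map with positive determinant and positive scalings, we may assume that $y(p_i)=p_i$ and $|y(x)|=1$ for all $x$. Put $\Delta:=\max_x|y(x)-x|$. By assumption, $\tau/\Delta\le\varepsilon\to0$.

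\emph{Step 1: $\Delta\to0$.} Let $\Gamma$ be a subsequential Hausdorff limit of the graphs of $y$. It projects onto the sphere and contains each $(f_i,f_i)$. Let $D_x$ be the convex hull of $\{y:(x,y)\in\Gamma\}$. By multilinearity,
\[
\det(x_1,\dots,x_k)\det(y_1,\dots,y_k)\ge0\qquad\text{whenever }y_l\in D_{x_l}.
\]
Let $Z$ consist of the lines $\R x$, where $x$ is a unit vector such that $D_x$ contains a positive multiple of $x$. If $u^\perp$ is spanned by members of $Z$, then
\begin{equation}\label{eq:side}
\langle x,u\rangle\langle y,u\rangle\ge0\qquad\text{for all }(x,y)\in\Gamma .
\end{equation}
This applies in particular to $u=f_i-f_j$. Given $x$, put $v:=\sum_{i<j}\sgn\langle x,f_i-f_j\rangle\,(f_i-f_j)$. The pairs with a nonzero coefficient form a connected complete multipartite graph, so their differences span $\R^k$. Thus $\langle x,v\rangle>0$, and \eqref{eq:side} gives $\langle y,v\rangle>0$ throughout $D_x$.

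Suppose that $\R x=u_1^\perp\cap\dots\cap u_{k-1}^\perp$, with each hyperplane spanned by members of $Z$. Approach $x$ from each of the $2^{k-1}$ regions cut out by these hyperplanes. By \eqref{eq:side} and compactness, the image of $D_x$ under $y\mapsto(\langle y,u_l\rangle)_l$ meets every closed orthant of $\R^{k-1}$. This image is compact and convex, so it contains $0$. Hence $D_x$ contains a multiple of $x$, and pairing with $v$ shows that the multiple is positive. So $Z$ is saturated. Therefore \eqref{eq:side} holds for a dense set of $u$, and hence for all $u$. The choice $u=x-y$ gives $y=x$. Thus $\Gamma$ is the diagonal and $\Delta\to0$.

\emph{Step 2: linearization.} Put $e_x:=(y(x)-x)/\Delta$, and let $\Gamma'$ be a subsequential Hausdorff limit of the sets $\{(x,e_x):x\in X\}$. It projects onto the sphere and contains each $(f_i,0)$. Every $(x,e)\in\Gamma'$ has $e\perp x$ and $|e|\le1$, and $|e|=1$ for at least one of them.

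Let $(x_1,e_1),(x_2,e_2)\in\Gamma'$ with $x_1\ne\pm x_2$. Let $x_3,\dots,x_k$ be unit vectors with $\det(x_1,\dots,x_k)=0$, and let $\varsigma=\pm1$. We claim that there are $e_3,\dots,e_k$ with $(x_l,e_l)\in\Gamma'$ and
\begin{equation}\label{eq:linear}
\varsigma\sum_{l=1}^k\det(x_1,\dots,x_{l-1},e_l,x_{l+1},\dots,x_k)\ge0 .
\end{equation}
Indeed, approximate the two given pairs using points of $X$. Move $x_3,\dots,x_k$ by rotations tending to the identity, so that the determinant with the approximating points still vanishes, and apply richness. The image under $y$ of the resulting tuple has determinant of sign $\varsigma$. Expand this determinant and divide by $\Delta$. The constant term is $O(\tau/\Delta)$ and the terms of higher order are $O(\Delta)$, so \eqref{eq:linear} follows along a subsequence.

Next let $(x,e),(x,e')\in\Gamma'$, and let $\nu\perp x$ be a unit vector. Take $x_1=x$, $x_2=x\cos\alpha+\nu\sin\alpha$, $x_3=\nu$, and arbitrary $x_4,\dots,x_k$, with $\alpha>0$ small. Fix $e_2$ with $(x_2,e_2)\in\Gamma'$. Each term of \eqref{eq:linear} with $l\ge3$ has modulus at most $\alpha$. Using both signs, we get
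\[
|\det(e,x_2,x_3,\dots,x_k)+\det(x,e_2,x_3,\dots,x_k)|\le k\alpha ,
\]
and the same holds for $e'$. Subtracting and letting $\alpha\to0$ gives $\det(e-e',x,\nu,x_4,\dots,x_k)=0$ for all these choices. Hence $e-e'\in\R x$, and so $e=e'$. The compact set $\Gamma'$ is therefore the graph of a continuous function $e(\cdot)$, and \eqref{eq:linear} is an equality.

In particular, if a hyperplane is spanned by zeros of $e$, then it contains $e(x)$ for each of its unit vectors $x$. If $\R x$ is an intersection of such hyperplanes, then $e(\pm x)\in\R x\cap x^\perp=\{0\}$. The lines spanned by zeros of $e$ thus form a saturated set, and $e$ vanishes on a dense subset of the sphere. This contradicts $\max|e|=1$.
\end{proof}

\begin{lemma}[Random sets are rich]\label{lem:rich}
Fix $\varepsilon>0$. Let $X\subset S^{k-1}$ consist of a deterministic basis and $N-m$ independent vectors whose common law is absolutely continuous and dominates $c$ times the uniform law. Then $X$ is $(\varepsilon,m^{3-k})$-rich with probability at least $1-e^{-c'\log^2m}$, where $c'>0$ does not depend on $m$ or on the basis.
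\end{lemma}

\begin{proof}
Put $\tau:=m^{3-k}$ and condition on two points $x_1,x_2$. Writing the law as a mixture, we may assume that at least $cm$ of the other points are independent and uniform, at the cost of probability $e^{-cm}$. After a rotation,
\[
\det(x_1,x_2,v_3,\dots,v_k)=F(v)\sin\alpha ,
\]
where $0<\alpha<\pi$ and $F(v)$ is the determinant formed by the last $k-2$ coordinates of $v_3,\dots,v_k$.

The points at which all partial gradients $\nabla_{v_l}F$ are nonzero are dense in the compact set $\{F=0\}\subset(S^{k-1})^{k-2}$. To see this, perturb the truncated vectors into general position inside a hyperplane containing them. Fix a finite set of such points that approximates $\{F=0\}$ within $\varepsilon/2$ in each vector. Around each, fix a neighborhood $\mathcal U$ of radius at most $\varepsilon/2$ on which all $|\nabla_{v_l}F|\ge c$. It suffices to find a tuple from $X$ in each set
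\[
\Omega:=\{v\in\mathcal U:0<\varsigma F(v)\le\tau\}.
\]
On $\{F=0\}$ the partial gradients are tangent to the spheres, so $\Omega$ has measure at least $c\tau$ by the implicit function theorem. Since $F$ is linear in each $v_l$, every section of $\Omega$ in a single variable $v_l$ has measure $O(\tau)$.

Take $k-2$ disjoint groups of $n:=\lfloor m/\log^3m\rfloor$ uniform points, and let $W$ count the tuples of their product that lie in $\Omega$. Then $\Ee W\ge c\tau n^{k-2}\to\infty$. Two distinct tuples differ in some position. Conditioning on the other positions shows that both lie in $\Omega$ with probability $O(\tau^2)$. Hence $\Ee W^2=O((\Ee W)^2)$ and $\Pp\{W>0\}\ge c$. There are enough points for $\lceil\log^2m\rceil$ independent trials. A union bound over the $O(m^2)$ pairs and the finitely many sets $\Omega$ completes the proof.
\end{proof}

\begin{proposition}[Rigidity at polynomial scales]\label{prop:poly}
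There is $C_1$ such that, for each fixed $k\ge4$, with probability $1-O(m^{-2})$ every $B$ satisfies
\[
H(A,B)\le m^{-k-2}L\quad\Longrightarrow\quad\rho(A,B)\le m^{C_1-k}.
\]
\end{proposition}

\begin{proof}
Since $\rho\le m^2$ for regular $A$, we may assume $k\ge20$. Put $\tau:=m^{3-k}$. For each $2\le j\le m$, fix a $k$-set $S_j\subset[m]$ containing $1$ and $j$. Let $\mathcal F$ be the family of $m$-sets that contain $[m]\setminus S_j$ for some $j$. It has $O(m^{k+1})$ members, including all $I$ with $|I\setminus[m]|\le1$.

For $S=S_j$, let $U$ be an orthonormal basis of $\ker A_{[m]\setminus S}$, and put $J:=S\cup([N]\setminus[m])$. Call $A$ \emph{good} if it is regular and, for each $j$, the normalized rows of $A_JU$ form an $(\varepsilon_k,\tau)$-rich set. By Lemmas~\ref{lem:kernel}, \ref{lem:coord}, and~\ref{lem:rich}, the last applied conditionally on $A_{[m]}$, this has probability $1-O(m^{-2})$.

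Suppose that $A$ is good and that $B$ has the same signs on $\mathcal F$. Fix $S=S_j$. Let $\widetilde A$ consist of the $k\times k$ identity followed by the columns $S$ of $T(A)$, and define $\widetilde B$ likewise. Their maximal minors are ratios of minors indexed by $\mathcal F$, up to common signs, so they have equal signs. The columns $S$ of $A_{[m]}^{-1}$ form a matrix $UP$ with $P$ invertible and $\|P\|\le m^4$, and $\widetilde A=A_JUP$. Apply Proposition~\ref{prop:rich} to the normalized rows of $A_JU$ and the rows of $\widetilde BP^{-1}$. Undoing the normalization gives a positive diagonal $\Lambda$ and an invertible $G$ with
\[
\Lambda\widetilde BG=\widetilde A+O(m^5\tau)
\]
entrywise. Split $\Lambda$ into blocks $\Lambda_1,\Lambda_2$ of sizes $k$ and $N-m$. The first $k$ rows give $\Lambda_1G=\mathrm{Id}+O(m^5\tau)$. The other rows then give
\[
\Lambda_2\,T(B)_{\cdot,S}\,\Lambda_1^{-1}=T(A)_{\cdot,S}+O(m^{10}\tau).
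\]
The scalings cancel in $z_{ij}$. Since $j$ was arbitrary, $\|z(B)-z(A)\|_\infty\le m^C\tau$, and Lemma~\ref{lem:coord}(a) yields $\rho(A,B)\le m^{C_1-k}$.

By exchangeability and Markov's inequality, with probability $1-O(m^{-2})$ at least half of the row permutations of $A$ are good. Fix such an $A$ and any $B$ with $H(A,B)\le m^{-k-2}L$. After a uniform random permutation of the rows of both matrices, the probability of a disagreement on $\mathcal F$ is at most $|\mathcal F|m^{-k-2}=O(1/m)$. So some good permutation has no such disagreement. Simultaneous row permutations preserve $\rho$, and the claim follows.
\end{proof}

\section{Lower estimate for the distance}\label{sec:lower}

Write $\sigma_I:=\sigma(A_I)$.

\begin{proposition}[Few walls are close]\label{prop:few}
With probability $1-O(m^{-2})$,
\begin{equation}\label{eq:few}
\#\{I:\sigma_I\le t\}\le m^5Lt\qquad\text{for all }t>0 .
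\end{equation}
On this event, $H(A,B)\le m^5L\rho(A,B)$ for every $B$.
\end{proposition}

\begin{proof}
There are $O(m)$ powers of two in $[m^{-6}/L,1]$. By Lemma~\ref{lem:small} and Markov's inequality, the count is at most $m^5Lt/2$ at all of them, with probability $1-O(m^{-5/2})$. At the smallest one this bound is less than one, so the count is zero. Monotonicity gives \eqref{eq:few}.

If $A$ and $B$ disagree at $I$ and $B'\sim B$, the segment from $A_I$ to $B'_I$ contains a singular matrix. Hence $\sigma_I\le\|A-B'\|_F$, and so $\sigma_I\le\rho(A,B)$.
\end{proof}

\section{Upper estimate for the distance}\label{sec:upper}

If $0<\sigma(Q)<\sigma_{m-1}(Q)$, let $\nn(Q)$ be the outer product of the left and right unit singular vectors belonging to $\sigma(Q)$. It is the gradient of $\sigma$ and has Frobenius norm one. Let $\nn_I\in\R^{N\times m}$ equal $\nn(A_I)$ on the rows $I$ and zero elsewhere.

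\begin{lemma}[Crossing a wall]\label{lem:cross}
If $0<\sigma(Q)<\theta\le\sigma_{m-1}(Q)$ and $\|E\|\le\theta/2$, then $\det(Q+E)/\det Q$ has the sign of $\sigma(Q)+\langle\nn(Q),E\rangle+\zeta$ for some $|\zeta|\le2\|E\|^2/\theta$.
\end{lemma}

\begin{proof}
In the singular bases of $Q$, the leading $(m-1)\times(m-1)$ block of $Q+E$ has positive determinant and inverse of norm at most $2/\theta$. The stated expression is its Schur complement.
\end{proof}

The goal of this section is the following statement.

\begin{proposition}[Walls face every direction]\label{prop:walls}
There is an absolute integer $d$ such that the following holds with probability $1-O(m^{-2})$. For every $t\in[m^d/L,m^{-d}]$ and every $E\in\cE$ with $\|E\|_F=1$, at least $m^{-d}Lt$ sets $I$ satisfy
\[
\sigma_I\le t,\qquad\sigma_{m-1}(A_I)>m^{-d},\qquad\langle\nn_I,E\rangle\le-m^{-d}.
\]
\end{proposition}

Fix
\[
C_2:=C_0+C_1+3,\qquad\theta:=m^{-C_2-6},\qquad\lambda:=m^{-3C_2-9},\qquad r:=m^{-q},
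\]
where the integer $q\ge2C_2+11$ will be chosen last. With $\phi(x):=\min(1,\max(x,0))$, define
\[
\psi(Q):=\phi\bigl(\kappa(Q)/\theta-1\bigr)\,\phi\bigl(2-\|Q\|/m\bigr).
\]
This cutoff is $(2/\theta)$-Lipschitz. It equals one if $\kappa(Q)\ge2\theta$ and $\|Q\|\le m$, and it vanishes if $\kappa(Q)\le\theta$ or $\|Q\|\ge2m$. For $0<t\le r$ and $p=1,2$, put
\[
\mu_t:=\frac1{Lt}\sum_I\psi(A_I)\1_{\{\sigma_I\le t\}}\,\delta_{\nn_I},\qquad
\Sigma_t^{(p)}:=\int\nn^{\otimes p}\,d\mu_t(\nn).
\]
Tensors carry the Euclidean norm, again written $\|\cdot\|_F$.

\begin{lemma}[Nondegeneracy at scale $r$]\label{lem:gap}
With probability $1-O(m^{-2})$, every $E\in\cE$ with $\|E\|_F=1$ satisfies $\int\langle\nn,E\rangle^2\,d\mu_r\ge2\lambda$.
\end{lemma}

\begin{proof}
Assume that $A$ is regular and that Proposition~\ref{prop:poly} holds with $k=q+C_0+C_1+1$. By Lemma~\ref{lem:small} and Markov's inequality, we may also assume that each of the families
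\[
\{I:\sigma_I\le m^{-C_2-4}r\},\qquad\{I:\sigma_I\le r,\ \kappa(A_I)\le2\theta\}
\]
has at most $m^{-C_2}Lr/4$ members. These events do not involve $E$.

Lemma~\ref{lem:coord}(c) gives $\rho(A,A+rE)\ge m^{-C_0}r>m^{C_1-k}$. Hence $A$ and $A+rE$ disagree on more than $m^{-k-2}L=m^{-C_2}Lr$ sets $I$, each with $\sigma_I\le r$. At least $m^{-C_2}Lr/2$ of them avoid the two families. For these, $\psi(A_I)=1$, and Lemma~\ref{lem:cross} gives
\[
\langle\nn_I,E\rangle\le-\frac{\sigma_I}r+\frac{2r}\theta\le-\tfrac12m^{-C_2-4}.
\]
The integral is therefore at least $m^{-3C_2-8}/8\ge2\lambda$.
\end{proof}

The bound $\lambda$ does not depend on $q$, whereas the error in the next lemma decreases with $q$.

\begin{lemma}[Change of scale]\label{lem:transfer}
There is $C_3$ such that, if $q$ exceeds an absolute constant, then uniformly in $0<t\le r$,
\[
\Ee\|\Sigma_t^{(1)}\|_F^2+\Ee\|\Sigma_t^{(2)}-\Sigma_r^{(2)}\|_F^2\le\frac{m^2}{Lt}+m^{C_3}r^{2/3}.
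\]
\end{lemma}

\begin{proof}
Put $F_t^{(p)}(Q):=t^{-1}\psi(Q)\1_{\{\sigma(Q)\le t\}}\nn(Q)^{\otimes p}$, and let $F$ be either $F_t^{(1)}$ or $F_t^{(2)}-F_r^{(2)}$. We must bound the second moment of $L^{-1}\sum_IF_I$, where $F_I$ is $F(A_I)$ placed in the rows $I$. By Lemma~\ref{lem:small}, the diagonal terms contribute $O(m^{3/2}/(Lt))$.

For $I\ne J$, choose $i\in I\setminus J$ and $j\in J\setminus I$, and let $\Ee_i$ average over row $i$ only. Given the other rows, $F_I$ and $F_J$ are independent. Cauchy--Schwarz and row symmetry give
\[
\Ee\langle F_I,F_J\rangle=\Ee\langle\Ee_iF_I,\Ee_jF_J\rangle\le\Ee\|\Ee_aF(Q)\|_F^2 ,
\]
where $Q$ consists of $Y$ and $a$ as in \eqref{eq:inverse}. We will bound the right-hand side by $m^C\delta^2$, where $\delta:=r^{1/3}$.

If $\sigma_{m-1}(Y)\le\theta$, then $F=0$. Otherwise $\|Y^+\|\le1/\theta$, and \eqref{eq:inverse} gives
\begin{equation}\label{eq:sigma-s}
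\Bigl|\frac1{\sigma(Q)}-\frac{|w|}{|s|}\Bigr|\le\frac1\theta .
\end{equation}
When $\sigma(Q)\le t$, the singular value decomposition gives $\|\sigma(Q)Q^{-\T}-\nn(Q)\|_F\le\sqrt m\,t/\theta$. With \eqref{eq:inverse} and \eqref{eq:sigma-s}, this implies
\begin{equation}\label{eq:normal-s}
\nn(Q)=\sgn(s)\,\frac{wu^\T}{|w|}+O(\sqrt m\,t/\theta).
\end{equation}
If $\psi(Q)\ne0$, then $|a|\le2m$ and $1\le|w|\le3m/\theta$. Thus $F_t^{(p)}$ vanishes unless $|s|\le6mt/\theta$, and (F1) gives $\|\Ee_aF\|_F\le m^C$. By (F2), the event $\|u\|_\infty>m^{-1/4}$ therefore makes a negligible contribution. Fix $Y$ outside it.

Apply Lemma~\ref{lem:flat} with $\ell:=6mr/\theta$, and put $o_\cQ:=\sup_{|s|\le\ell}|g_\cQ(s)-g_\cQ(0)|$. Then
\begin{equation}\label{eq:osc}
\sum_\cQ o_\cQ\le m^C\delta,\qquad\sum_\cQ g_\cQ(0)=O(1).
\end{equation}
The second bound follows from the first and (F1) by averaging over $[-\ell,\ell]$, once $q$ is large.

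Only cubes meeting $\{|a|\le2m\}$ contribute. Choose a point of this ball in each such cube, let $w_\cQ,\psi_\cQ$ be the values of $w,\psi$ there, and put $\nn_\cQ:=w_\cQ u^\T/|w_\cQ|$. On $\cQ$, both $w$ and $\psi$ vary by $O(\sqrt m\,\delta/\theta)$. By \eqref{eq:sigma-s} and \eqref{eq:normal-s}, there is $\varepsilon=m^C\delta<1$ such that, for $a\in\cQ$,
\[
|s|\le(1-\varepsilon)t|w_\cQ|\ \Longrightarrow\ \sigma(Q)\le t\ \Longrightarrow\ |s|\le(1+\varepsilon)t|w_\cQ|\le\ell ,
\]
and $\psi\,\nn^{\otimes p}=\sgn(s)^p\psi_\cQ\nn_\cQ^{\otimes p}+O(\varepsilon)$ whenever $\sigma(Q)\le t$. Integration against $g_\cQ$ yields
\[
\Ee_a\bigl[F_t^{(p)}\1_{\{a\in\cQ\}}\bigr]
=\bigl(1+(-1)^p\bigr)|w_\cQ|\,g_\cQ(0)\,\psi_\cQ\nn_\cQ^{\otimes p}
+O\Bigl(\frac m\theta\bigl(o_\cQ+\varepsilon g_\cQ(0)\bigr)\Bigr).
\]
The main term vanishes for $p=1$ and does not depend on $t$ for $p=2$. Summing over the cubes and using \eqref{eq:osc} gives $\|\Ee_aF\|_F\le m^C\delta$, as required.
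\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walls}]
Choose an absolute $q$ large enough for both lemmas and such that $m^{C_3}r^{2/3}\le\lambda^2m^{-3}$. Put $t_0:=m^5\lambda^{-2}/L$. There are $O(m)$ scales $t=2^{-j}r\ge t_0$ with $j\ge0$. By Lemma~\ref{lem:transfer} and Markov's inequality, with probability $1-O(m^{-2})$ all of them satisfy
\[
\|\Sigma_t^{(1)}\|_F\le\lambda/2,\qquad\|\Sigma_t^{(2)}-\Sigma_r^{(2)}\|_F\le\lambda .
\]
Assume also \eqref{eq:few} and the conclusion of Lemma~\ref{lem:gap}.

Let $E\in\cE$ have norm one. For $|x|\le1$, the negative part $x_-$ satisfies $2x_-\ge x^2-x$. Therefore
\[
\int\langle\nn,E\rangle_-\,d\mu_t\ge\tfrac12\bigl(\lambda-\tfrac\lambda2\bigr)=\tfrac\lambda4 .
\]
The total mass of $\mu_t$ is at most $m^5$, and the integrand is at most one. Hence the set $\{\langle\nn,E\rangle\le-\lambda m^{-5}/8\}$ has mass at least $\lambda/8$. It accounts for at least $\lambda Lt/8$ sets $I$, each with $\sigma_I\le t$ and $\sigma_{m-1}(A_I)>\theta$. For general $t\in[2t_0,r]$, rounding down to one of the chosen scales loses at most a factor two. A sufficiently large absolute $d$ gives the statement.
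\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Proposition~\ref{prop:few}. For the second, assume that $A$ is regular and satisfies Proposition~\ref{prop:walls}, as well as Proposition~\ref{prop:poly} with the absolute constant $k:=C_0+C_1+3d$.

Fix $B$ and write $H=H(A,B)$. If $H>m^{-k-2}L$, then $\rho(A,B)\le m^2\le m^{k+4}H/L$. Otherwise $\rho(A,B)\le m^{-C_0-3d}$. By Lemma~\ref{lem:coord}, $B\sim A+E$ for some $E\in\cE$, and
\[
\rho(A,B)\le\|E\|_F\le m^{-3d}.
\]
Put $t:=\frac12m^{-d}\|E\|_F$. If $t<m^d/L$, then $\|E\|_F\le2m^{2d}/L$. Otherwise Proposition~\ref{prop:walls} supplies at least $m^{-d}Lt$ sets $I$ with $\sigma_{m-1}(A_I)>m^{-d}$ and
\[
\sigma_I+\langle\nn_I,E\rangle+2m^d\|E\|_F^2\le\bigl(-\tfrac12m^{-d}+2m^{-2d}\bigr)\|E\|_F<0 .
\]
By Lemma~\ref{lem:cross}, each is a disagreement between $A$ and $A+E$. Thus $H\ge m^{-d}Lt$, which means that $\|E\|_F\le2m^{2d}H/L$.
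\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Work on the event used in the preceding proof. The upper bound in (a) is immediate. For the lower bound, take $E\in\cE$ with $\|E\|_F=m^{-6}(1+j)/L$. Proposition~\ref{prop:few} gives $H(A,A+E)<1+j$, and Lemma~\ref{lem:coord}(c) bounds $\rho(A,A+E)$ from below.

For (b), let $b_i$ be the rows of $B$, and put $1':=m+1$ and $2':=m+2$. Write $[i\,j]$ for the determinant with rows $b_i,b_j,b_3,\dots,b_m$. The cross-ratio $z:=z_{22}$ satisfies
\[
z=\frac{[1\,2'][1'\,2]}{[2'\,2][1\,1']},\qquad
z-1=\frac{[1'\,2'][1\,2]}{[2'\,2][1\,1']}=\frac{T'_{22}T_{11}}{T_{21}T_{12}},
\]
where $T'$ is computed after exchanging rows $1$ and $1'$. With probability $1-O(m^{-2})$, the matrix $A$ is regular after this exchange as well. Then $|z(A)|\ge m^{-20}$ and $|z(A)-1|\ge m^{-20}$.

Put $\eta:=(1+H(A,B))/L$. Since $M_m(B)\le R(B)$, we may assume that $\eta$ is below a sufficiently small absolute power of $m$, and also that $M_m(B)>0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:coord}(b), every $B'$ with the signs of $B$ satisfies
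\begin{equation}\label{eq:z-pinned}
|z(B')-z(A)|\le m^C\eta .
\end{equation}
In particular, $|z(B)(z(B)-1)|\ge m^{-41}$.

Let $\varepsilon:=M_m(B)/(2R(B))$, and consider separately the modifications
\[
b_{2'}\mapsto b_{2'}+\varepsilon b_2,\qquad b_2\mapsto b_2+\varepsilon b_{2'} .
\]
Each changes $B$ by less than $M_m(B)$ in norm, so it preserves all signs. Each also fixes the denominator of $z$. The numerator changes by $\varepsilon[1\,2][1'\,2]$ and by $\varepsilon[1\,2'][1'\,2']$, respectively. The product of the two changes in $z$ is therefore $\varepsilon^2z(B)(z(B)-1)$. By \eqref{eq:z-pinned}, each change has modulus at most $2m^C\eta$. Hence $\varepsilon\le m^C\eta$ for a larger $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
No maximal minor vanishes along a path of phase-retrievable matrices, so $H(A,B)=0$ at its endpoint. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}(b), using $\omega(B)=M_m(B)$ and $\binom{2m-1}m\ge4^m/(4m)$. The last assertion is a rearrangement of Corollary~\ref{cor:cost}(b).
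\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
By Warren's theorem \cite{Warren}, $L$ polynomials of degree $m$ in $Nm\le L$ variables have at most $(4eL/N)^{Nm}=e^{O(m^3)}$ nowhere-zero sign patterns. Condition on $A$, and fix a pattern that differs from that of $A$ on $\eta L$ sets. By the Chernoff bound, it fits the records at least as well as the pattern of $A$ with probability at most
\[
\Bigl(1-\eta\bigl(1-2\sqrt{p(1-p)}\bigr)\Bigr)^n .
\]
A union bound excludes all patterns with $\eta\ge m^4/n$, outside an event of probability $O(m^{-2})$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Further questions}

The powers of $m$ in Theorem~\ref{thm:main} remain undetermined. If the nearby walls behaved like independent isotropic hyperplanes in dimension $(m-1)(N-m-1)$, the supremum in Corollary~\ref{cor:cost}(a) for $j=0$ would have order $m^{5/2}/L$. Our argument is too coarse to test this prediction.

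Corollary~\ref{cor:cost}(a) is sharp up to polynomial factors for every $j$. We know this for part (b) only when $H(A,B)$ is polynomially bounded, and crossing many walls may help much less than (b) permits. Does $M_m(B)\le e^{-h(\gamma)m+o(m)}$ hold, with high probability, simultaneously for all $B$ within a sufficiently small inverse-polynomial distance of $A$?

\end{document}
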